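# NOISE CURVES OF STEEPER AND FLATTER DATA SPECTRA CROSS AT MOST ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A faster decay of the input covariance spectrum can lower the double-descent peak of ridge regression, much as a larger penalty does. It can also raise the error caused by label noise when samples are few. How these opposite effects divide the range of sample sizes has not been determined. Here, we show that they never alternate. For Gaussian inputs in any dimension, the exact noise curves of a steeper and a flatter spectrum cross at most once, whatever the two ridge penalties are. The steeper spectrum is better at some sample size if and only if it has the larger value of $\lambda S_1$, the penalty times the sum of the inverse eigenvalues. This product, previously derived as a weak-ridge approximation near the peak, is therefore an exact threshold for the whole curve. In particular, the "shape effect" of a power-law exponent is strictly positive at every sample size. We also characterize all rescalings of the spectrum that have this crossing property. The proof rests on a total positivity property of the derivatives of the noise risk.

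## 1 INTRODUCTION

The covariance spectrum of the inputs controls how strongly a linear model amplifies label noise. Small eigenvalues can act as a ridge penalty (Bartlett et al., 2020; Kobak et al., 2020), and power-law decay damps the peaks of the learning curve (Rizzi et al., 2026).

Anonymous (2026) quantifies this effect for the noise curve, the label-noise part of the prediction error as a function of the sample size $n$. That work studies a deterministic equivalent (DE) of the curve. For a weak penalty $\lambda$ and $n$ near the dimension $d$, the DE depends to leading order only on $\lambda S_1$, where $S_1=\operatorname{Tr}\Sigma^{-1}$. Raising a power-law exponent then acts like raising the penalty to the value $\lambda_{\rm eq}$ that matches this product. The remaining difference between the two changes is called the shape effect. It is positive wherever that paper reports it, but its sign is established only in a continuum limit as $n/d\to0$.

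We ask **at which sample sizes a steeper spectrum suppresses noise better than a given ridge penalty does.** There is no evident reason for a simple answer. Noise curves can have many peaks, and the sign of the comparison varies between draws of the data. The DE cannot settle the question either, because at large $n$ its own error exceeds the shape effect.

We show that the set of such sample sizes is always empty or a half-line, and that $\lambda S_1$ decides which. Our main contributions are the following.

- **Single crossing with an exact threshold.** For Gaussian inputs, the exact noise curves of a steeper and a flatter spectrum cross at most once. The steeper one has the higher risk at every $n$ exactly when its value of $\lambda S_1$ is not larger (Section 4, Theorem 1). The dimension and penalties are arbitrary, and the spectra need not be power laws.
- **An exact meaning for the equivalent penalty.** The penalty that reproduces a steepening at sample size $n$ increases with $n$ and converges to $\lambda_{\rm eq}$ from below (Corollary 1). The shape effect is thus always positive.
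- **Total positivity, and a converse.** The derivatives of the noise risk with respect to the logarithmic eigenvalue gaps form a matrix that is totally positive of order two (Section 5, Theorem 2). The resulting class of spectral rescalings cannot be enlarged (Section 6, Theorem 3).

## 2 RELATED WORK

**Comparing spectra.** Holzmüller (2021) shows that complete whitening minimizes the ridgeless noise risk, at finite sample size and for general inputs. In the proportional limit, Amari et al. (2021) show that the ridgeless variance decreases along several families of preconditioners that end at complete whitening, and Wu & Xu (2020) study optimal weighted penalties. These are the closest comparison results we know. The first uses an isotropic reference and no penalty, and the others are asymptotic. We compare two anisotropic spectra at finite $n$ and $d$, with arbitrary penalties, and determine how the comparison changes with $n$.

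**Approximations of the risk.** The DE is justified in the proportional regime by Dobriban & Wager (2018) and Hastie et al. (2022), and with dimension-free error bounds by Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024). Such bounds determine the sign of a difference of risks only where it exceeds the approximation error. Our proofs do not use them.

**Techniques.** Expected ratios of determinants of real correlated Wishart matrices are known to reduce to twofold integrals (Recher et al., 2012). Appendix A starts from a reduction of this kind, for which we claim no novelty. Our contribution is the signed form of its derivatives and the inequalities that follow. We also use the correlation inequality of Holley (1974) and Preston (1974), and the level-curve argument from monotone comparative statics (Milgrom & Shannon, 1994). The ordering of sequences by monotone ratios appears in Marshall et al. (1967).

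## 3 MODEL AND STEEPNESS ORDER

Let $X\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_d)$ and $\mu_1\ge\dots\ge\mu_d>0$. We set the label-noise variance to one, since it only multiplies the risk. The exact noise risk of ridge regression with penalty $\lambda>0$ is

$$\mathcal V(n)=\mathbb E\operatorname{Tr}[\Sigma RX^\top XR],\qquad R=(X^\top X+\lambda I_d)^{-1},\qquad n=1,2,\dots \tag{1}$$

Its DE is defined for real $n>0$ through the positive root $\kappa$ of $\sum_{k\le d}C_k+\lambda/\kappa=n$:

$$\mathcal V^{\rm DE}(n)=\frac{\mathrm{df}_2}{n-\mathrm{df}_2},\qquad \mathrm{df}_2=\sum_{k\le d}C_k^2,\qquad C_k=\frac{\mu_k}{\mu_k+\kappa}. \tag{2}$$

We append the penalty to the spectrum by writing $\mu_{d+1}:=\lambda$, which need not be smaller than $\mu_d$. We call $(\mu_1,\dots,\mu_{d+1})$ a *setting*. Multiplying a setting by a constant changes neither risk, so both are functions of the *gaps*

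$$g_j=\log(\mu_j/\mu_{j+1}),\qquad j=1,\dots,d.$$

The product $\lambda S_1=\sum_{k\le d}\exp(-g_k-\dots-g_d)$ decreases strictly in every gap.

For two settings $A$ and $B$ of the same dimension, put

$$\rho_k=\mu_k^B/\mu_k^A\quad(1\le k\le d+1),\qquad \Delta(n)=\mathcal V_B(n)-\mathcal V_A(n).$$

The spectrum of $B$ is *steeper* than that of $A$ if $\rho_1\ge\dots\ge\rho_d$ and $\rho_1>\rho_d$. For $d\ge2$, examples include raising a power-law exponent and multiplying any spectrum by $k^{-\beta}$ with $\beta>0$.

More generally, $\rho$ is a *valley* if it is not constant and

$$\rho_1\ge\dots\ge\rho_m\le\dots\le\rho_{d+1}\qquad\text{for some }1\le m\le d+1.$$

A steeper spectrum gives a valley for every choice of the two penalties.

## 4 SINGLE CROSSING AND THE SIGN OF THE SHAPE EFFECT

Our main result determines the possible sign patterns of $\Delta$ (Appendices C and D).

**Theorem 1 (Single crossing).** *Suppose that $\rho$ is a valley.*

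*(a) If $\Delta(n')\ge0$, then $\Delta(n)>0$ for every $n<n'$.*

*(b) If $\lambda_BS_1^B\le\lambda_AS_1^A$, then $\Delta(n)>0$ for every $n$. Otherwise, $\Delta(n)<0$ for all sufficiently large $n$.*

*Both statements also hold for the DE, with real sample sizes.*

Once the steeper spectrum has caught up, it therefore stays ahead, however many peaks the two curves have. The case of equality in (b) is the shape effect. For $\mu_k=k^{-\alpha}$, $\alpha'>\alpha\ge0$, and $\lambda_{\rm eq}=\lambda S_1(\alpha')/S_1(\alpha)$, it gives

$$\mathcal V_{\alpha',\lambda}(n)>\mathcal V_{\alpha,\lambda_{\rm eq}}(n)\qquad\text{for all }n\ge1,\ d\ge2,\ \lambda>0. \tag{3}$$

No penalty below $\lambda_{\rm eq}$ has this property.

The theorem also tells us how much explicit regularization a steepening is worth. Write $\mathcal V_{A,\ell}$ for the risk of the spectrum of $A$ with penalty $\ell$. For fixed $\lambda>0$, define

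$$\lambda_n=\inf\{\ell>0:\ \mathcal V_{A,\ell}(n)\le\mathcal V_{B,\lambda}(n)\}.$$

When positive, $\lambda_n$ is the unique penalty that reproduces the spectral change at sample size $n$.

**Corollary 1 (The equivalent penalty grows with the sample size).** *Let $B$ be steeper than $A$, and let $\lambda_{\rm eq}=\lambda S_1^B/S_1^A$. Then $\lambda_n$ is nondecreasing, is strictly increasing once positive, and is positive for $n\ge d$. Moreover,*

$$\lambda_n<\lambda_{\rm eq}\quad\text{for all }n,\qquad \lim_{n\to\infty}\lambda_n=\lambda_{\rm eq}.$$

Thus $\lambda_{\rm eq}$, although derived at the peak, is exactly the large-sample value of the implicit penalty. Among all $n\ge d$, it overestimates $\lambda_n$ most at $n=d$. The same argument applies to the DE. It explains the direction of the discrepancy reported by Anonymous (2026, Section 6), where the DE requires a penalty multiplier of 156 and the predicted one is 225.

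**Corollary 2 (Fixed total variance, and no penalty).** *Let $B$ be steeper than $A$.*

*(a) If the spectra have the same trace and the same penalty, the curves cross exactly once. That is, there is $n_*\ge2$ with $\Delta(n)>0$ for $n<n_*$, $\Delta(n_*)\le0$, and $\Delta(n)<0$ for $n>n_*$.*

*(b) At every $n$, the noise risk of minimum-norm least squares, valued in $[0,\infty]$, is at least as large for $B$ as for $A$.*

Preconditioning by $\Sigma^{-\beta}$ replaces $\Sigma$ by $\Sigma^{1-\beta}$. Part (b) shows that the ridgeless noise risk is nonincreasing in $\beta\in[0,1]$. For Gaussian inputs, this extends the monotonicity found by Amari et al. (2021) to every finite $n$ and $d$.

## 5 SENSITIVITY OF THE NOISE RISK TO THE GAPS

Theorem 1 follows from the way each gap affects the risk. To describe this, put $\bar\mu_k=\mu_k$ for $k\le d$ and $\bar\mu_{d+1}=0$, and define positive coefficients $e_m$ by

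$$F(u)=\exp(\lambda u)\prod_{k\le d}(1+u\mu_k)=\sum_{m\ge0}e_mu^m.$$

Superscripts, as in $e_m^{(k)}$ or $e_m^{(ik)}$, indicate that those eigenvalues are deleted. Deleting the index $d+1$ has no effect. For $k\le d+1$, let

$$\pi_k=\frac{\bar\mu_ke^{(k)}_{n-1}}{e_n},\qquad \delta_k=\frac{\mu_k\,|t_1-t_2|}{(1+t_1\bar\mu_k)(1+t_2\bar\mu_k)}.$$

At $\lambda=0$, the $\pi_k$ are the inclusion probabilities of rejective sampling (Hájek, 1964). They are ordered like the $\bar\mu_k$, because for $i\neq k$,

$$\pi_i-\pi_k=(\bar\mu_i-\bar\mu_k)\,e^{(ik)}_{n-1}/e_n. \tag{4}$$

For $n\ge2$, let $\langle\cdot\rangle_n$ be the average over $(t_1,t_2)\in(0,\infty)^2$ with density proportional to

$$|t_1-t_2|\,(t_1t_2)^{(n-3)/2}\,F(t_1)^{-1/2}F(t_2)^{-1/2}. \tag{5}$$

For $n=1$, set $t_1=0$ and give $t_2$ the density proportional to $F(t_2)^{-1/2}$. Finally, let $D_n=\det(\lambda I_n+XX^\top)$.

**Proposition 1 (Exact sensitivity).** *For all $n\ge1$ and $k\le d$,*

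$$\mu_k\frac{\partial\mathcal V(n)}{\partial\mu_k}=K_n\sum_{i=1}^{d+1}(\pi_k-\pi_i)\langle\delta_i\delta_k\rangle_n,\qquad K_n=\frac{\mathbb E[D_n]\,\mathbb E[1/D_n]}{4n}. \tag{6}$$

The proof is in Appendix A. Increasing $g_j$ amounts to scaling up $\mu_1,\dots,\mu_j$ together. When Eq. (6) is summed over these indices, the pairs inside the block cancel, leaving

$$H_j(n):=\frac{\partial\mathcal V(n)}{\partial g_j}=K_n\sum_{i\le j<k}\langle J_{ik}\rangle_n,\qquad J_{ik}=(\pi_i-\pi_k)\delta_i\delta_k. \tag{7}$$

Every term is nonnegative, and those with $k=d+1$ are positive. Widening any gap therefore raises the noise risk at every sample size. The next theorem compares the gaps with one another (Appendix B).

**Theorem 2 (Total positivity of order two).** *For $1\le j<l\le d$, the ratio $H_j(n)/H_l(n)$ is nonincreasing in $n$. It is strictly decreasing if $\mu_j>\mu_{j+1}$.*

Each added sample thus shifts the sensitivity toward later gaps. A valley widens early gaps, which raises the risk, and narrows late gaps, which lowers it. By Theorem 2, the balance between the two moves in only one direction.

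## 6 THE ROLE OF THE HYPOTHESES

**The valley condition.** When the eigenvalues are widely separated, the risk at sample size $n$ responds mainly to the gap $g_n$. This gives a converse to Theorem 1 (Appendix E).

**Theorem 3 (Only valleys have the crossing property).** *Let $\rho\in(0,\infty)^{d+1}$ be nonconstant, and take $\mu_k^A=\varepsilon^k$ and $\mu_k^B=\rho_k\varepsilon^k$. For sufficiently small $\varepsilon>0$,*

$$\operatorname{sign}\Delta(n)=\operatorname{sign}(\rho_n-\rho_{n+1})\qquad\text{whenever }n\le d\text{ and }\rho_n\ne\rho_{n+1}.$$

*Consequently, Theorem 1(a) holds for all pairs of settings with ratios $\rho$ if and only if $\rho$ is a valley.*

**The input distribution.** Let $x=\Sigma^{1/2}z$, where $z$ is centered with identity covariance. If the reference spectrum is isotropic, symmetry is enough to fix the sign of the shape effect (Appendix E).

**Proposition 2.** *If the coordinates of $z$ are exchangeable, then the isotropic spectrum minimizes $\mathcal V(n)$ at fixed $\lambda S_1$, for every $n$.*

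Some assumption on $z$ is necessary. Let $d=2$, and with probability $p_k$ let $z$ be the $k$-th basis vector times $\pm p_k^{-1/2}$, with a fair sign. Then $\mathcal V(1)=\sum_k(1/p_k+\lambda/\mu_k)^{-2}$. Take $p=(1/4,3/4)$ and $\lambda=1$. The spectra $(1/2,1/2)$ and $(1,1/3)$ have the same $S_1$, but their risks are about $0.118$ and $0.093$. The shape effect is negative in this example.

## 7 DISCUSSION

For Gaussian inputs, steepening the spectrum is always a weaker suppressor of label noise than raising the penalty to $\lambda_{\rm eq}$. Against any smaller penalty, it wins from some sample size onward and never loses again. The sum of the inverse eigenvalues therefore governs the comparison of entire noise curves, including in small dimensions and at strong penalties, where the peak approximation does not apply.

**Limitations.** The results concern the noise risk, and adding a teacher-dependent bias can change the comparison. We prove that the crossing is unique but give no closed form for its location. We do not know whether Theorem 1 holds for all inputs with exchangeable whitened coordinates. We also do not know whether the matrix $(H_j(n))$ is totally positive of higher order.

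## REPRODUCIBILITY STATEMENT

This paper contains no experiments. Appendices A–E give all proofs.

## A PROOF OF PROPOSITION 1

We write the risk through a ratio of determinants, reduce that ratio to a twofold integral, and integrate by parts. Sums over $i$ and $k$ run from $1$ to $d+1$, and $\partial_k=\partial/\partial\mu_k$. Define

$$a_k(t)=\frac{\mu_k}{1+t\bar\mu_k},\qquad c_k(t)=\frac{t\bar\mu_k}{1+t\bar\mu_k},\qquad N(t)=t\sum_ka_k(t)=\frac{tF'(t)}{F(t)}.$$

Then $a_k=\mu_k(1-c_k)$, $ta_k'=-a_kc_k$, and $\delta_k=|t_1a_k(t_1)-t_2a_k(t_2)|$. For $k\le d$, also $c_k=ta_k$. We have $\partial_ke_m=e^{(k)}_{m-1}$ for every $k\le d+1$.

**A recurrence.** Let $U_m(t)=\sum_ka_k(t)\partial_ke_m$. Its generating function is

$$\sum_mU_m(t)u^m=uF(u)\sum_k\frac{\mu_k}{(1+t\bar\mu_k)(1+u\bar\mu_k)}=uF(u)\frac{N(t)-N(u)}{t-u}.$$

Multiplying by $t-u$ and comparing coefficients gives $tU_{m+1}-U_m=(N-m)e_m$. Deleting index $k$ replaces $N$ by $N-c_k$, so

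$$tU_n^{(k)}-U_{n-1}^{(k)}=(N-c_k-n+1)\,e_{n-1}^{(k)}. \tag{8}$$

**Reduction to two variables.** Assume $n\ge2$. Append an independent row $x$ to $X$. The Schur complement formula gives $D_{n+1}/D_n=\lambda+\lambda x^\top Rx$. Since $\partial_\lambda(\lambda R)=RX^\top XR$,

$$1+\mathcal V(n)=\partial_\lambda\,\mathbb E[D_{n+1}/D_n]. \tag{9}$$

Insert the Gaussian integral

$$\frac1{D_n}=(2\pi)^{-n}\int_{\mathbb R^{n\times2}}\exp\Big(-\tfrac12\operatorname{Tr}\big[Y^\top(\lambda I_n+XX^\top)Y\big]\Big)\,dY.$$

Let $t_1,t_2$ be the eigenvalues of $Y^\top Y$. Under Lebesgue measure on $Y$, they have density proportional to $|t_1-t_2|(t_1t_2)^{(n-3)/2}$, with a constant depending only on $n$ (Muirhead, 1982, Theorems 2.1.14 and 3.2.17).

Orthogonally mixing the first $n$ rows changes neither their law nor $D_{n+1}$. For fixed $Y$, we may therefore take $YY^\top=\operatorname{diag}(t_1,t_2,0,\dots,0)$. The exponential then has expectation $F(t_1)^{-1/2}F(t_2)^{-1/2}$. Weighting by it changes the variances in row $l\in\{1,2\}$ from $\mu_k$ to $a_k(t_l)$, and leaves all entries independent and centered.

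For an $m\times d$ matrix $X'$ with independent centered entries of variances $v_{lk}$, expansion in principal minors and the Cauchy–Binet formula give

$$\mathbb E\det(\lambda I_m+X'X'^\top)=\sum_\phi\prod_{l=1}^mv_{l,\phi(l)},\qquad v_{l,d+1}:=\lambda.$$

Here $\phi$ ranges over maps $\{1,\dots,m\}\to\{1,\dots,d+1\}$ that take each value $k\le d$ at most once. The sum is a symmetric multilinear form in the rows of $v$. It equals $m!\,e_m$ when every row is $(\mu_1,\dots,\mu_{d+1})$. By polarization, replacing two rows by $a(t_1)$ and $a(t_2)$ gives $(m-2)!\,Q_m$, where

$$Q_m=\sum_{i,k}a_i(t_1)a_k(t_2)\,\partial_i\partial_ke_m=\sum_ka_k(t_2)\,U^{(k)}_{m-1}(t_1).$$

Hence

$$\mathbb E[1/D_n]=\int d\omega,\qquad \mathbb E[D_{n+1}/D_n]=(n-1)!\int Q_{n+1}\,d\omega, \tag{10}$$

where the density of $\omega$ is Eq. (5) times a constant depending only on $n$. The factor $\exp(-\lambda(t_1+t_2)/2)$ justifies the differentiations under the integral below. We repeatedly use the symmetry of $\omega$ and $Q_m$ in $t_1,t_2$.

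**Integration by parts.** The density of $\omega$ is absolutely continuous across $t_1=t_2$, and $t_1$ times the density vanishes as $t_1\to0$ or $\infty$. For smooth $f$ with $f$ and $t_1\partial_{t_1}f$ bounded, integration by parts in $t_1$ gives

$$\int f\,\{n-N(t_1)\}\,d\omega=-\int\Big\{2t_1\partial_{t_1}f+\frac{t_1+t_2}{t_1-t_2}f\Big\}d\omega.$$

By symmetry,

$$\int\frac{t_1+t_2}{t_1-t_2}\,a_k(t_2)\,d\omega=\int t_1\frac{a_k(t_2)-a_k(t_1)}{t_1-t_2}\,d\omega=\int a_k(t_2)c_k(t_1)\,d\omega.$$

Replacing $a_k(t_2)$ by $a_k(t_1)$ on the left reverses the sign. The choices $f=a_k(t_2)$ and $f=a_k(t_1)$ thus give

$$\int a_k(t_2)\{n-N(t_1)\}\,d\omega=-\int a_k(t_2)c_k(t_1)\,d\omega, \tag{11}$$

$$\int a_k(t_1)\{n-N(t_1)\}\,d\omega=\int\{2a_k(t_1)+a_k(t_2)\}c_k(t_1)\,d\omega. \tag{12}$$

**The risk.** We have $\partial_\lambda Q_{n+1}=Q_n+U_n(t_1)+U_n(t_2)$, and $\partial_\lambda$ multiplies $\omega$ by $-(t_1+t_2)/2$. Equations (9) and (10) yield

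$$1+\mathcal V(n)=(n-1)!\int\{Q_n+2U_n(t_2)-t_1Q_{n+1}\}\,d\omega.$$

By Eq. (8),

$$Q_n+U_n(t_2)-t_1Q_{n+1}=\sum_ke^{(k)}_{n-1}\,a_k(t_2)\{n-N(t_1)+c_k(t_1)\}.$$

This integrates to zero by Eq. (11). Therefore

$$1+\mathcal V(n)=(n-1)!\int U_n(t_1)\,d\omega. \tag{13}$$

**Its derivative.** Fix $k\le d$ and let $\theta=\mu_k\partial_k$. This operator multiplies $\omega$ by $-\{c_k(t_1)+c_k(t_2)\}/2$, so

$$\frac{\theta\mathcal V(n)}{(n-1)!}=\int(\theta U_n-c_kU_n)(t_1)\,d\omega+\frac14\int\{c_k(t_1)-c_k(t_2)\}\{U_n(t_1)-U_n(t_2)\}\,d\omega. \tag{14}$$

Euler's identity for the homogeneous polynomial $e_n$ gives $U_n=e_n(n-\sum_i\pi_ic_i)$. The second term of Eq. (14) is thus $-\frac{e_n}4\sum_i\pi_i\int\delta_i\delta_k\,d\omega$.

For the first term, write $U_n=U_n^{(k)}+\mu_kU_{n-1}^{(k)}+a_ke_{n-1}^{(k)}$. Using $\theta a_k=a_k(1-c_k)$ and then Eq. (8),

$$\theta U_n-c_kU_n=a_k\big\{U^{(k)}_{n-1}-tU^{(k)}_n+(1-2c_k)e^{(k)}_{n-1}\big\}=e^{(k)}_{n-1}\,a_k\,(n-N-c_k).$$

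Now

$$\begin{aligned}\int a_k(t_1)\{n-N(t_1)-c_k(t_1)\}\,d\omega&=\int\{a_k(t_1)+a_k(t_2)\}c_k(t_1)\,d\omega\\&=\frac12\int\{a_k(t_1)-a_k(t_2)\}\{n-N(t_1)\}\,d\omega\\&=\frac14\int\{a_k(t_2)-a_k(t_1)\}\{N(t_1)-N(t_2)\}\,d\omega\\&=\frac{\mu_k}4\sum_i\int\delta_i\delta_k\,d\omega.\end{aligned}$$

The first line is Eq. (12), the second is half of Eq. (12) minus Eq. (11), and the third uses symmetry. The last uses $a_k=\mu_k(1-c_k)$. Since $\mu_ke^{(k)}_{n-1}=\pi_ke_n$ and $\mathbb ED_n=n!\,e_n$, Eq. (14) becomes Eq. (6).

**One sample.** For $n=1$, let $d\omega=\frac12F(t)^{-1/2}dt$, so that $\int d\omega=\mathbb E[1/D_1]$. Gaussian integration by parts gives $\mathbb E[x_k^2/D_1]=\mu_k\mathbb E[1/D_1-2x_k^2/D_1^2]$. Summing over $k\le d$ and adding $\lambda\mathbb E[1/D_1]$ yields

$$2\mathcal V(1)=e_1\,\mathbb E[1/D_1]-1,\qquad e_1=\lambda+\operatorname{Tr}\Sigma. \tag{15}$$

Hence $\theta\mathcal V(1)=\frac14\int(2\mu_k-e_1c_k)\,d\omega$. On the right side of Eq. (6), $\pi_i=\bar\mu_i/e_1$, $\delta_i=ta_i$, and $\sum_i\bar\mu_i\delta_i=e_1-N/t$. That side therefore equals $\frac14\int(\mu_kN-e_1c_k)\,d\omega$. The two expressions agree, because integration by parts gives $\int N\,d\omega=2\int d\omega$. ∎

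## B PROOF OF THEOREM 2

We express $H_{j-1}/H_j$ as the mean of a decreasing function under a distribution that increases stochastically with $n$.

The stochastic comparison uses the **Holley–Preston inequality** (Preston, 1974; Karlin & Rinott, 1980). Let $p,p'$ be probability densities with respect to a $\sigma$-finite product measure on a finite product of totally ordered spaces. Suppose that $p(\xi)p'(\xi')\le p(\xi\wedge\xi')p'(\xi\vee\xi')$ for all $\xi,\xi'$, where the minimum and maximum are coordinatewise. Then $\int fp'\le\int fp$ for every bounded, measurable, coordinatewise nonincreasing $f$.

A nonnegative function $h$ is *log-supermodular* if this condition holds with $p=p'=h$. Functions of one coordinate are log-supermodular, and products preserve the property. For a strictly positive function, it suffices to check each pair of coordinates.

**Coefficient ratios.** Let $b_m$ be the coefficients of $\exp(\lambda u)$ times finitely many factors $1+u\mu$ with $\mu>0$. Then $r_m=b_{m-1}/b_m$, with $r_0=0$, increases strictly in $m$. Indeed, $r_m=m/\lambda$ when there are no factors. Each new factor replaces $r_m$, for $m\ge1$, by $(b_{m-1}+\mu b_{m-2})/(b_m+\mu b_{m-1})$, which lies strictly between $r_{m-1}$ and $r_m$.

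For distinct indices $i,l,k$ with $l<k$, take $b_m=e_m^{(ilk)}$. It follows that

$$\frac{e_m^{(ik)}}{e_m^{(il)}}=\frac{1+\bar\mu_lr_m}{1+\bar\mu_kr_m}\quad\text{is nondecreasing in }m,\text{ and strictly increasing if }\bar\mu_l>\bar\mu_k. \tag{16}$$

**The ratio as an expectation.** Fix $2\le j\le d$. Let $P_n$ be the law of $(i,k,t_1,t_2)$, with $i\le j<k$ and $t_1<t_2$, obtained by weighting $\langle\cdot\rangle_n$ by $J_{ik}$. By Eq. (7),

$$\frac{H_{j-1}(n)}{H_j(n)}=\int f_n\,dP_n,\qquad f_n(i,t_1,t_2)=\mathbf 1_{\{i<j\}}\Big(1+\frac{J_{ij}}{\sum_{k>j}J_{ik}}\Big). \tag{17}$$

We cancel the common factor $(t_1-t_2)^2$, so that $f_n$ is continuous on all of $t_1,t_2\ge0$. If $\mu_i=\mu_j$, then $J_{ij}=0$. If $\mu_i>\mu_j$, then for $k>j$,

$$\frac{J_{ik}}{J_{ij}}=\frac{\pi_i-\pi_k}{\pi_i-\pi_j}\cdot\frac{\mu_k}{\mu_j}\prod_{l=1}^2\frac{1+t_l\mu_j}{1+t_l\bar\mu_k}. \tag{18}$$

This ratio is nondecreasing in $t_1$ and $t_2$. It is nondecreasing in $i$, because its first factor is $1+(\pi_j-\pi_k)/(\pi_i-\pi_j)$. By Eqs. (4) and (16), it is nondecreasing in $n$, strictly so for $k=d+1$.

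Consequently $f_n$ is coordinatewise nonincreasing and is bounded by $1+\mu_j/\lambda$. Also $f_{n+1}\le f_n$, with strict inequality at $i=j-1$ if $\mu_{j-1}>\mu_j$.

**Stochastic monotonicity.** We claim that

$$\int f_n\,dP_{n+1}\le\int f_n\,dP_n. \tag{19}$$

Both sides are continuous in the spectrum, so we may assume that $\mu_1,\dots,\mu_d$ are distinct. For $n\ge2$, the density of $P_n$ on $\{1,\dots,j\}\times\{j+1,\dots,d+1\}\times(0,\infty)^2$ is proportional to

$$(\pi_i-\pi_k)\,\mu_i\mu_k\,(t_2-t_1)_+^3\prod_{l=1}^2\frac{t_l^{(n-3)/2}F(t_l)^{-1/2}}{(1+t_l\bar\mu_i)(1+t_l\bar\mu_k)}. \tag{20}$$

We check that each factor is log-supermodular in $(n,i,k,t_1,t_2)$, using the identity

$$(x-y)(x'-y')-(x-y')(x'-y)=(x-x')(y-y'). \tag{21}$$

- For $(t_2-t_1)_+$, take $t_1<t_1'$ and $t_2<t_2'$. The required inequality is trivial if $t_2\le t_1'$. Otherwise all four differences are positive, and Eq. (21) applies.
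- The factor $t_l^{n/2}$ is log-supermodular in $(n,t_l)$.
- The factor $(1+t_l\bar\mu_i)^{-1}$ is log-supermodular in $(i,t_l)$, since $(1+t\bar\mu_i)/(1+t\bar\mu_{i'})$ increases in $t$ for $i<i'$. The same holds for $k$.
- The factor $\pi_i-\pi_k$ is strictly positive. It is log-supermodular in $(i,k)$ by Eq. (21), and in $(n,i)$ and $(n,k)$ by Eqs. (4) and (16).

Normalizing multiplies Eq. (20) by a function of $n$ alone. The densities of $P_n$ and $P_{n+1}$ therefore satisfy the Holley–Preston condition, which proves Eq. (19) for $n\ge2$.

For $n=1$, use Eq. (20) with the $\pi_i$ of $n=1$ and the exponent $-1+\eta$ in place of $(n-3)/2$, where $0<\eta<1/2$. The comparison with $P_2$ is unchanged. For continuous $\varphi$, we have $\eta\int_0^{t_2}t_1^{\eta-1}\varphi(t_1)\,dt_1\to\varphi(0)$ as $\eta\downarrow0$. By dominated convergence, the modified law thus converges weakly to $P_1$. Since $f_1$ is bounded and continuous, Eq. (19) follows.

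Combining $f_{n+1}\le f_n$ with Eqs. (17) and (19) shows that $H_{j-1}/H_j$ is nonincreasing in $n$. The decrease is strict if $\mu_{j-1}>\mu_j$, because $P_{n+1}(i=j-1)>0$. Multiplying consecutive ratios proves the theorem. ∎

## C PROOFS OF THEOREM 1 AND ITS COROLLARIES

This appendix treats the exact risk. Appendix D supplies the changes needed for the DE.

**Theorem 1(a).** Write $g^B-g^A=g^+-g^-$ in positive and negative parts. Since $g_j^B-g_j^A=\log(\rho_j/\rho_{j+1})$, the valley condition says that the support of $g^+$ precedes that of $g^-$. If either part vanishes, both statements of the theorem follow from $H_j>0$ and the monotonicity of $\lambda S_1$ in the gaps. Assume that neither vanishes.

For $(s,v)\in[0,1]^2$, let $\Phi_n(s,v)$ be the risk at the gaps $g^A+sg^+-vg^-$. Each gap lies between its values in $A$ and $B$, so the eigenvalues stay ordered. We have $\partial_s\Phi_n>0>\partial_v\Phi_n$. Put

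$$L_n=\frac{\partial_s\Phi_n}{|\partial_v\Phi_n|}=\frac{\sum_jg_j^+H_j(n)}{\sum_lg_l^-H_l(n)}.$$

For $s>0$, every $j$ in the support of $g^+$ satisfies $j<d$ and $\mu_j>\mu_{j+1}$. Theorem 2 then gives $L_n>L_{n'}$ for $n<n'$.

Suppose that $\Delta(n')\ge0$. For each $v\in[0,1]$,

$$\Phi_{n'}(0,v)\le\Phi_{n'}(0,0)\le\Phi_{n'}(1,1)\le\Phi_{n'}(1,v).$$

There is thus a unique $s(v)\in[0,1]$ with $\Phi_{n'}(s(v),v)=\Phi_{n'}(0,0)$. It satisfies $s(0)=0$ and, by the implicit function theorem, $s'=1/L_{n'}>0$. For $v>0$,

$$\frac{d}{dv}\Phi_n(s(v),v)=|\partial_v\Phi_n|\Big(\frac{L_n}{L_{n'}}-1\Big)>0.$$

Hence $\Phi_n(1,1)\ge\Phi_n(s(1),1)>\Phi_n(0,0)$, which is $\Delta(n)>0$.

**Theorem 1(b).** Write $X=Z\Sigma^{1/2}$, $W=Z^\top Z$, $M=\lambda\Sigma^{-1}$, and $G=(W+M)^{-1}$. Then

$$\mathcal V(n)=\mathbb E\operatorname{Tr}[GWG]. \tag{22}$$

For $n\ge d$, we have $W^{-1}-GWG=W^{-1}MG+GMG$. As $n\to\infty$, $W/n\to I_d$ almost surely, so $n^2$ times the trace of this matrix tends to $2\operatorname{Tr}M=2\lambda S_1$.

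This scaled trace is bounded in absolute value by $2d\|M\|(n\operatorname{Tr}W^{-1})^2$. Each $1/(W^{-1})_{kk}$ has the law $\chi^2_{n-d+1}$, so the bound is bounded in $L^2$ over $n\ge d+8$. Uniform integrability gives

$$\mathcal V(n)=\frac d{n-d-1}-\frac{2\lambda S_1}{n^2}+o(n^{-2}). \tag{23}$$

If $\lambda_BS_1^B>\lambda_AS_1^A$, then $\Delta$ is eventually negative. If $\lambda_BS_1^B<\lambda_AS_1^A$, then $\Delta$ is eventually positive, and hence always positive by (a).

In the case of equality, the setting $(1,v)$ with $v<1$ has a strictly smaller $\lambda S_1$ than $A$, and its ratios to $A$ form a valley. Thus $\Phi_n(1,v)>\Phi_n(0,0)$ for all $n$. Letting $v\uparrow1$ gives $\Delta\ge0$ everywhere, and (a) makes the inequality strict. ∎

**Corollary 1.** By the singular value decomposition of $X$, the trace in Eq. (1) decreases strictly in the penalty. The risk is continuous in the penalty and tends to zero as the penalty grows. By monotone convergence, it tends to the minimum-norm risk as the penalty vanishes.

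If $\lambda_n>0$, use $\lambda_n$ as the penalty of $A$. Then $\Delta(n)=0$, so Theorem 1(a) forces $\Delta(n+1)<0$. This means $\lambda_{n+1}>\lambda_n$. For $n\ge d$, both spectra have the ridgeless risk $\mathbb E\operatorname{Tr}W^{-1}$, possibly infinite. It exceeds $\mathcal V_{B,\lambda}(n)$, so $\lambda_n>0$.

Theorem 1(b) with $\lambda_A=\lambda_{\rm eq}$ gives $\lambda_n<\lambda_{\rm eq}$. With any $\lambda_A<\lambda_{\rm eq}$, it gives $\lambda_n>\lambda_A$ for large $n$. ∎

**Corollary 2.** At equal traces, the sequence $\mu^B_k-\mu^A_k$, $k\le d$, sums to zero and changes sign once, from positive to negative. Hence the spectrum of $B$ majorizes that of $A$. Both $S_1$ and $\mathbb E[(\lambda+\sum_{k\le d}\mu_kz_k^2)^{-1}]$, with $z$ standard Gaussian, are symmetric and strictly convex in the spectrum. They are therefore strictly larger for $B$. Equation (15) gives $\Delta(1)>0$, and Theorem 1 gives (a). For (b), let $\lambda\downarrow0$ in $\mathcal V_{B,\lambda}(n)>\mathcal V_{A,\lambda_{\rm eq}}(n)$. ∎

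## D THE DETERMINISTIC EQUIVALENT

The proof of Theorem 1 uses only the positivity of $H_j$, Theorem 2, and the large-sample expansion. We verify all three for the DE.

Let $t=1/\kappa$, which increases strictly with $n$. Put $C_{d+1}=0$ and $w_k=t\mu_k/(1+t\bar\mu_k)^2$. Then $\Gamma:=\sum_{k\le d+1}w_k=n-\mathrm{df}_2$. For $k\le d$, differentiating the fixed point gives $\mu_k\partial_k\log t=-w_k/\Gamma$. Since $\mathcal V^{\rm DE}=n/\Gamma-1$,

$$\mu_k\partial_k\mathcal V^{\rm DE}=\frac{2n}{\Gamma^3}\sum_{i\le d+1}(C_k-C_i)w_iw_k.$$

Equation (7) therefore holds with no average, a different positive prefactor, and

$$J_{ik}=\frac{\mu_i\mu_k(\bar\mu_i-\bar\mu_k)}{(1+t\bar\mu_i)^3(1+t\bar\mu_k)^3}.$$

On $i\le j<k$, this weight is log-supermodular in $(t,i,k)$, by the checks in Appendix B. For $\mu_i>\mu_j$, the ratio $J_{ik}/J_{ij}$ is nondecreasing in $i$ and $t$, and strictly increasing in $t$ for $k=d+1$. The argument from Eqs. (17) and (19), now on the finite set of pairs $(i,k)$, proves Theorem 2 for the DE.

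Finally, $\lambda t=n+O(1)$ gives $\mathrm{df}_2=d-2\lambda S_1/n+O(n^{-2})$. Hence

$$\mathcal V^{\rm DE}(n)=\frac d{n-d}-\frac{2\lambda S_1}{n^2}+O(n^{-3}),$$

which replaces Eq. (23). ∎

The two expansions also justify a remark in Section 1. At large $n$, the error of the DE is asymptotic to $d/n^2$, whereas the shape effect is $o(n^{-2})$.

## E PROOFS OF THEOREM 3 AND PROPOSITION 2

**Theorem 3.** Consider the path $\mu_k=\rho_k^s\varepsilon^k$, $s\in[0,1]$, which is ordered for small $\varepsilon$. Fix $n\le d$. All limits below are as $\varepsilon\to0$, uniformly in $s$. We show that

$$H_j(n)/K_n\to\mathbf 1_{\{j=n\}}. \tag{24}$$

First, $e_n=\mu_1\cdots\mu_n(1+O(\varepsilon))$, so $\pi_i\to\mathbf 1_{\{i\le n\}}$.

Next, let $T_0=0$. For $1\le m\le d+1$, let $T_m$ have density proportional to $t^{m/2}F(t)^{-1/2}$ with respect to $dt/t$. Under $\langle\cdot\rangle_n$, the ordered pair $(t_1,t_2)$ has the law of independent $(T_{n-1},T_{n+1})$ reweighted by $(1-t_1/t_2)_+$.

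For $1\le m\le d$, the density of $T_m$ with respect to $dt/t$ is, up to normalization and bounded factors,

$$\exp(-\lambda t/2)\prod_{k\le m}\min(1,t\mu_k)^{1/2}\prod_{m<k\le d}\max(1,t\mu_k)^{-1/2}.$$

This function is of order one on $[1/\mu_m,1/\mu_{m+1}]$, whose logarithmic length diverges. It decays exponentially in the logarithmic distance from that interval. Thus $\mu_mT_m\to\infty$ and $\mu_{m+1}T_m\to0$ in probability, and the exponential factor keeps $\lambda T_m$ bounded in $L^2$.

The variable $\lambda T_{d+1}$ has Lebesgue density proportional to $v^{-1/2}\exp(-v/2)\prod_{k\le d}c_k(v/\lambda)^{1/2}$. By dominated convergence, it converges to $\chi_1^2$ in law and in moments.

It follows that $T_{n-1}/T_{n+1}\to0$ in probability, so the bounded reweighting factor tends to one. For $i\le d$, we get $\delta_i=|c_i(t_2)-c_i(t_1)|\to\mathbf 1_{\{i\in\{n,n+1\}\}}$ in probability, with $\delta_i\le1$. The remaining variable $\delta_{d+1}=\lambda|t_2-t_1|$ is bounded in $L^2$. It tends to $0$ if $n<d$, and in law to $\chi^2_1$, which has mean one, if $n=d$.

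For $i<k$, the average $\langle\delta_i\delta_k\rangle_n$ therefore tends to one if $(i,k)=(n,n+1)$ and to zero otherwise. Equation (7) gives Eq. (24).

Along the path, $d\mathcal V(n)/ds=\sum_jH_j(n)\log(\rho_j/\rho_{j+1})$. For small $\varepsilon$, this has the sign of $\rho_n-\rho_{n+1}$ whenever that difference is nonzero. Integrating over $s$ proves the first claim.

A nonconstant sequence that is not a valley has a strict ascent before a strict descent. It therefore produces $\Delta(n)<0<\Delta(n')$ for some $n<n'$. Together with Theorem 1, this proves the equivalence. ∎

**Proposition 2.** Equation (22) holds for any law of $z$. Let $(\tau_i,v_i)$ be orthonormal eigenpairs of $W$. Two applications of the Cauchy–Schwarz inequality give $\|Gv_i\|\ge v_i^\top Gv_i\ge(\tau_i+v_i^\top Mv_i)^{-1}$. Hence

$$\mathcal V(n)=\mathbb E\sum_i\tau_i\|Gv_i\|^2\ge\mathbb E\sum_i\frac{\tau_i}{(\tau_i+v_i^\top Mv_i)^2}.$$

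By exchangeability, permuting the diagonal of $M$ leaves the left side unchanged. The average of $v_i^\top Mv_i$ over these permutations is $\lambda S_1/d$. Jensen's inequality then gives $\mathcal V(n)\ge\mathbb E\sum_i\tau_i/(\tau_i+\lambda S_1/d)^2$, which is the isotropic risk with the same $\lambda S_1$. ∎
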